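# Revisiting the Algorithmic Glass Ceiling in Social Networks

Claude

*Autonomous unpublished manuscript*

### Sparse random-walk recommendations give both groups the same power law

## ABSTRACT

Friend suggestions shape who becomes prominent in a social network. For a directed growth model with homophily, Stoica, Riederer and Chaintreau argued that two-step random-walk recommendations widen the gap between the power law exponents of a minority and a majority. We analyze this model without their mean-field approximations, keeping their rule that walks follow organic edges, and reach a different conclusion. At every positive recommendation rate, the two limiting degree distributions, if they exist, have tails within a constant factor of each other. Below an explicit rate, we prove that they exist and determine their exact asymptotics. They share one exponent, carry a logarithmic correction, and are heavier than both organic tails. A ceiling survives as a constant factor. As the recommendation rate tends to zero, we find the order of the minority's limiting share at the top and show that the exponent moves away from the majority's organic value like the square root of the rate.

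## KEYWORDS

social recommender, glass ceiling, homophily, random walks, branching processes

## 1 INTRODUCTION

Visibility online brings access to audiences and jobs, and much of it is now allocated by algorithms that suggest whom to follow. When people prefer to link to their own group, a minority can already be scarce among the best connected users. Does recommending friends of friends make it scarcer?

Stoica, Riederer and Chaintreau [14] studied this question for a red minority $R$ and a blue majority $B$. Write $\beta$ and $\beta_2$ for the in-degree exponents without and with recommendations. Their main result, Theorem 5.6, states that

$$\beta_2(R)>\beta(R)>3>\beta(B)>\beta_2(B).\tag{1}$$

Its proof is sketched for rare recommendations. It treats the two edges of a walk as independent and newly formed, and it takes a node's chance of being recommended to be proportional to its own degree.

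In the process itself, that chance depends on the followers of the node's followers. A red node followed by a blue hub is recommended to the hub's audience and inherits its growth rate. We show that this changes the answer. With $\eta$ the probability of uniform attachment, the correct statement for sparse recommendations is

$$\beta(R)>1+\frac1{1-\eta}>\beta(B)>\beta_2(B)=\beta_2(R).\tag{2}$$

Our results concern the model of Section 3, in which walks follow organic edges and the network size tends to infinity before the degree does. Let $\kappa$ be the number of recommended edges per organic edge.

- For every $\kappa>0$, the limiting red and blue degree tails, whenever they exist, are within a constant factor. Hence (1) fails for this process at every recommendation rate (Section 4.1).
- For $\kappa$ below an explicit threshold, the red share of edges converges to the fixed point predicted in [14]. Recommendations can move this share in either direction (Section 4.2).
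- In the same range, the limiting frequency of degree $k$ in each group is asymptotic to a constant times $k^{-\beta_2}(\log k)^{-3(\beta_2-1)/2}$, where two quadratic equations determine $\beta_2$ (Section 4.3).
- In that range (2) holds. As $\kappa\to0$, the gap $\beta(B)-\beta_2$ has order $\sqrt\kappa$, and the red share at the top has order $\kappa^{\beta(B)-1}$ (Section 4.4).

The first result extends to longer walks and differentiated homophily (Section 5).

## 2 RELATED WORK

Avin et al. [3] proved that preferential attachment with homophily gives a minority a lighter degree tail. Jordan [9] obtained type-dependent exponents by stochastic approximation, and Nettasinghe et al. [13] studied a directed model with edges between existing nodes. In these models a node attracts links through its own type and degree. Our model and its fixed point equation come from [14].

The closest phenomenon to ours is due to Antunes et al. [2]. In attributed preferential attachment, they show that PageRank has the same tail exponent for all types although degree does not. There PageRank is measured on the graph and creates no edges. Bramoullé et al. [5] found, in a mean-field analysis, that search through the network integrates groups over time. Deka [6] gives local sampling algorithms for attributed models, including attachment by PageRank.

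For a single type, Banerjee, Bhamidi and Huang [4] study trees in which newcomers attach to an ancestor of a random node. When the mean walk length is at most one, they identify the degree tail on a logarithmic scale. Like them, we use Aldous's fringe viewpoint [1] and a branching process with infinitely many types. Our setting adds two interacting groups and edges between existing nodes, and we obtain asymptotic equivalents of the individual degree frequencies. The first-passage generating functions follow a method of Lalley [11]. The normalization $s^{-3/2}e^{\lambda s}$ is familiar from branching Brownian motion with absorption [10, 12].

## 3 MODEL AND DEFINITIONS

Fix $0<r<1/2$, $\eta,\rho\in(0,1)$ and $\zeta\in(0,1]$, and let $\kappa=(1-\zeta)/\zeta$. The letters $a,b,c$ denote colors, and $[v]$ is the color of node $v$. Put $r_R=r$ and $r_B=1-r$. Let $\rho_{ab}=1$ if $a=b$ and $\rho_{ab}=\rho$ otherwise.

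### 3.1 Organic growth

At time $t=2$ there is one node of each color, each with a loop that makes it its own parent. An organic step adds a node, of color $c$ with probability $r_c$, and an edge from it to a *parent* $v$:

- *Randomness:* with probability $\eta$, the parent is chosen proportionally to $\rho_{[v]c}$.
- *Preferential attachment:* otherwise it is chosen proportionally to $\rho_{[v]c}\deg v$.

Here $\deg v$ counts all incoming edges, organic or recommended, with multiplicity.

### 3.2 Recommendation algorithm

Each step is organic with probability $\zeta$. Otherwise it is a recommendation. A walk of length two along organic edges leads from a node $v$ to its grandparent $v''$.

- *Recommendation:* draw a color $c$ with probability $r_c$, choose an existing node $v$ of color $c$ proportionally to $\rho_{[v'']c}$, and add the edge $v\to v''$.

These weights result from accepting mixed-color proposals with probability $\rho$ and redrawing until acceptance, as in Eq. (4) and Lemma 5.3 of [14]. The restriction to organic edges is the first assumption in Section 5.2 of [14], where it is suggested as a design feature. There are $t$ edges at time $t$, and $\zeta=1$ gives the organic model.

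### 3.3 Definitions

Let $\alpha_t$ be the fraction of edges pointing to red nodes. Let $\mathrm{top}_k(a,t)$ count the nodes of color $a$ and degree at least $k$.

**Definition 3.1 (Exponents).** $M_{2,k}(a)$ is the limit of $t^{-1}$ times the expected number of nodes of color $a$ and degree $k$. It has exponent $\beta_2(a)$ if $M_{2,k}(a)=k^{-\beta_2(a)+o(1)}$. For $\zeta=1$ we write $M_k(a)$ and $\beta(a)$.

**Definition 3.2 (Top share).** The top share is the red fraction of the nodes of degree at least $k$, as $t\to\infty$ and then $k\to\infty$.

For $x\in[0,1]$, let $Z_R(x)=x+\rho(1-x)$ and $Z_B(x)=\rho x+1-x$, and define

$$\begin{aligned}
&h_R=x/Z_R,\qquad h_B=\rho x/Z_B,\qquad g=\textstyle\sum_c r_ch_c,\\
&p_c=\eta h_c(r)+(1-\eta)h_c,\qquad q_c=p_cp_R+(1-p_c)p_B,\\
&F=\eta g(r)+(1-\eta)g,\qquad H=\textstyle\sum_c r_c\,h_c\circ q_c,\qquad F_2=\zeta F+(1-\zeta)H.
\end{aligned}\tag{3}$$

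**Definition 3.3 (Sparse recommendations).** Recommendations are sparse if

$$\theta:=\frac{\kappa}{\eta\rho\,g(r)}<\frac14.\tag{4}$$

Since $g(r)>\rho r$, it suffices that $\kappa\le\eta r\rho^2/4$.

## 4 PROOF OF THE COMMON POWER LAW

Given the graph at time $t$, a node $v$ of color $a$ gains a child of color $b$ with probability $(u_{ab}(t)+w_{ab}(t)\deg v)/t$. A node of color $c$ sends an edge to its grandparent, of color $a$, with probability $\gamma_{ac}(t)/t$. The *rates* are

$$u_{ab}(t)=\frac{\zeta\eta r_b\rho_{ab}\,t}{\sum_v\rho_{[v]b}},\quad
w_{ab}(t)=\frac{\zeta(1-\eta)r_b\rho_{ab}\,t}{\sum_v\rho_{[v]b}\deg v},\quad
\gamma_{ac}(t)=\frac{(1-\zeta)r_c\rho_{ac}\,t}{\sum_{[v]=c}\rho_{[v'']c}}.\tag{5}$$

Write $u_a=\sum_bu_{ab}$ and $w_a=\sum_bw_{ab}$. Almost surely, all denominators eventually lie in $[\rho\zeta rt/2,t]$. So for $\kappa>0$ the rates eventually lie in a deterministic interval $[\delta,\Delta]\subset(0,\infty)$. We repeatedly use that a martingale with bounded increments is $o(t)$ almost surely.

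### 4.1 The two populations at any recommendation rate

The *fringe* of a non-initial node is the subgraph induced by that node, its *root*, and its descendants. It records colors and edge kinds, and it contains every edge pointing to one of its nodes.

Regard the realized rates (5) as a fixed sequence. The *fringe chain* is an auxiliary continuous-time Markov chain started from one node. At time $s$ it uses the rates of step $\lfloor e^s\rfloor$. Nodes gain children at rates $u_{ab}+w_{ab}\deg v$, and nodes of depth at least two send edges to their grandparents at rates $\gamma_{ac}$. Let $\pi^a_k(x,y)$ be the probability that a root of color $a$, started at time $x$, has degree at least $k$ at time $y$. Set it to zero for $x>y$.

**Lemma 4.1.** *Almost surely, for all $a$ and $k$,*

$$\mathrm{top}_k(a,t)=\zeta r_a\int_{\log2}^{\log t}e^x\pi_k^a(x,\log t)\,dx+o(t).$$

*Proof.* Let $\mathcal S$ be the finite set of fringe shapes with at most $j$ edges, and let the row vector $n_t$ count nodes with each such fringe. No transition enters $\mathcal S$ from outside, so

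$$\mathbb E[n_{t+1}\mid\mathcal F_t]=n_t(I+Q_t/t)+\iota.$$

Here $Q_t$ is the generator restricted to $\mathcal S$, and $\iota$ gives mass $\zeta r_a$ to the single node of color $a$.

The fringes changed by one step are nested and have different sizes, so $n_t$ has bounded increments. Subtracting its martingale part gives $\tilde n_t=n_t+o(t)$, with

$$\tilde n_{t+1}=\tilde n_t\exp\big(Q_t\log(1+1/t)\big)+\iota+o(1).$$

These exponentials are substochastic, so the errors accumulate to $o(t)$. Thus on $\mathcal S$, up to $o(t)$, the vector $n_t$ is the sum over $i\le t$ of the mass $\iota$ evolved by the chain from time $\log i$ to time $\log t$.

The chain's size is dominated by a Yule process. Hence this sum puts mass at most $\varepsilon_jt+o(t)$ outside $\mathcal S$, where $\varepsilon_j\to0$ as $j\to\infty$. The same holds for the true counts, since both totals are $\zeta t+o(t)$. Let $j\to\infty$. Finally, shifting a starting time by $O(1/i)$ changes the law by $O(1/i)$ in total variation, so the sum can be replaced by the integral. □

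**Theorem 4.2.** *For every $\kappa>0$ there are $\varepsilon>0$ and an integer $\Lambda$ such that, almost surely, for every $k\ge1$,*

$$\mathrm{top}_k(R,\Lambda t)\ge\varepsilon\,\mathrm{top}_k(B,t)-o(t),$$

*and likewise with the colors exchanged. If the limits $M_{2,k}$ exist, the ratio $\sum_{j\ge k}M_{2,j}(R)\big/\sum_{j\ge k}M_{2,j}(B)$ stays between two positive constants. In particular, $\beta_2(R)=\beta_2(B)$ whenever both exist.*

*Proof.* Put $L=8/\delta$. Start the chain from a red root at a time $x$ after which the rates stay in $[\delta,\Delta]$. With density at least $\delta e^{-2\Delta}$ on $x'\in[x,x+1]$, its first event is the birth of a blue child at time $x'$. That child has degree at least $k$ at time $y$ with probability $\pi_k^B(x',y)$.

If so, the number of children it gains during $[y,y+L]$ dominates a Poisson variable of mean $8k$. By Chebyshev's inequality this number is at least $4k$ with probability at least $1/2$. Each of the first $4k$ sends an edge to the root by time $y+2L$ with probability at least $3/4$. By Markov's inequality applied to the failures, at least $k$ do so with probability at least $1/2$. Hence

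$$\pi_k^R(x,y+2L)\ge\tfrac14\delta e^{-2\Delta}\int_x^{x+1}\pi_k^B(x',y)\,dx'.$$

Multiply by $e^x\ge e^{x'-1}$ and integrate over $x$. Lemma 4.1 gives the first claim for any integer $\Lambda\ge e^{2L}$. The argument is symmetric in the colors.

Since $\mathrm{top}_j(a,t)\le t/j$, existence of the limits implies $\mathbb E\,\mathrm{top}_k(a,t)/t\to\sum_{j\ge k}M_{2,j}(a)$. Taking expectations, by bounded convergence, compares the tails. Since $\sum_kkM_{2,k}(a)\le1$, any exponent is at least 2, and the corresponding tail is $k^{1-\beta_2(a)+o(1)}$. So the exponents agree. □

### 4.2 Wealth of the red nodes

We first locate the fixed point of $F_2$, then prove that the process reaches it.

**Lemma 4.3.** *Under (4), $F_2$ is increasing and has a unique fixed point $\alpha_2\in[0,1]$. It satisfies $F_2'(\alpha_2)<1$ and $0<\alpha_2<r$. For $\zeta=1$ we call it $\alpha$.*

*Proof.* Monotonicity follows from that of $h_c$ and from $p_R\ge p_B$. Put $V(x)=x(1-x)$ and $\mathcal Lf=Vf'$. Direct calculation gives $\mathcal Lh_c=V(h_c)$. By concavity of $V$, we have $\mathcal Lg\le V(g)$ and $\mathcal Lp_c\le V(p_c)$. Therefore

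$$\mathcal Lq_c\le V(p_c)(p_R-p_B)+\big[p_cV(p_R)+(1-p_c)V(p_B)\big]\le2V(q_c).$$

The bracket is at most $V(q_c)$ by concavity. For the first term, use $q_c\ge p_cp_R$, $1-q_c\ge(1-p_c)(1-p_B)$ and $p_R(1-p_B)\ge p_R-p_B$.

The chain rule now gives $\mathcal LH\le2V(H)\le V(H)+1/4$. We check below that $g(r)<r$, so (4) implies $(1-\zeta)/4<\zeta\eta V(g(r))$. Hence

$$\mathcal LF_2<\zeta\eta V(g(r))+\zeta(1-\eta)V(g)+(1-\zeta)V(H)\le V(F_2).$$

Since $F_2(0)>0$ and $F_2(1)<1$, fixed points exist and are interior. Each has $F_2'<1$, so there is only one.

Let $x_R=1-h_R(r)$ and $x_B=h_B(r)$. As $Z_R(r)<Z_B(r)$, we have $r-g(r)=rx_R-(1-r)x_B>0$, and so $x_R>x_B$. With $y=2-x_R-x_B$,

$$r-H(r)=rh_B(yx_R)-(1-r)h_B(yx_B)>0,$$

because $h_B(x)/x$ is increasing. Thus $F_2(r)<r$, which gives $\alpha_2<r$. □

**Lemma 4.4.** *Under (4), almost surely $\alpha_t\to\alpha_2$, and the rates converge to*

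$$u_{ab}=\frac{\eta r_b\rho_{ab}}{Z_b(r)},\qquad w_{ab}=\frac{\zeta(1-\eta)r_b\rho_{ab}}{Z_b(\alpha_2)},\qquad\gamma_{ac}=\frac{\kappa\rho_{ac}}{Z_c(q_c(\alpha_2))}.\tag{6}$$

*Proof.* For a word $\omega$ of colors, consider the nodes whose own color, parent's color, and so on, begin with $\omega$. Let $N_t(\omega)$ be their number and $S_t(\omega)$ their total degree. If $\omega$ begins with $a$, the conditional expected increments of $N_t(c\omega)$ and $S_t(\omega)$ are, with the rates of time $t$,

$$\frac{u_{ac}N_t(\omega)+w_{ac}S_t(\omega)}t,\qquad
\frac{u_aN_t(\omega)+w_aS_t(\omega)+\sum_{c,b}\gamma_{ac}N_t(cb\omega)}t.\tag{7}$$

These equations involve ever longer words, so we control all lengths together. Let $\bar\alpha=\limsup\alpha_t$, and put $\bar p_\omega=p_b(\bar\alpha)$ when $\omega$ ends in $b$. Summing over the words of length $j$ that begin with $a$, define the excess

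$$N^+_j(a,t)=\sum_\omega\big(N_t(\omega R)-\bar p_\omega N_t(\omega)\big)^+,\qquad x_j=\max_a\limsup_t\frac{N_j^+(a,t)}{N_t(a)}.$$

Define $S_j^+$ and $y_j$ in the same way from $S$. All $x_j,y_j$ lie in $[0,1]$. A new node of color $c$ has a red parent with probability $p_c(\alpha_t)+o(1)$, so $x_1=0$.

Each count equals the sum of its expected increments up to $o(t)$, and the positive part is subadditive. Also $\sum_au_{ac}N_t(a)=\zeta\eta r_ct$ and $\sum_aw_{ac}S_t(a)=\zeta(1-\eta)r_ct$. The first formula in (7) therefore gives

$$x_{j+1}\le\eta x_j+(1-\eta)y_j.$$

For the second formula we use three facts:

- $u_a(t)N_t(a)/t$ tends to a limit $\nu_a\ge\zeta\eta g(r)$.
- $\sum_{i<t}w_a(i)S_i(a)/i\le S_t(a)-\nu_at+o(t)$, by (7).
- $\sum_c\gamma_{ac}(t)N_t(c)/t\le(1-\zeta)/\rho$.

They yield

$$S_j^+(a,t)-y_jS_t(a)\le\big[\nu_a(x_j-y_j)+(1-\zeta)x_{j+2}/\rho\big]t+o(t).$$

For a color and a subsequence attaining $y_j$, the left side is $o(t)$. So $y_j\le x_j+\theta x_{j+2}$, and consequently $x_{j+1}\le x_j+\theta x_{j+2}$. The finite number $X=\sup_j2^{-j}x_j$ then satisfies $X\le(1/2+2\theta)X$. By (4), $X=0$.

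Since $x_1=x_2=0$ and $p_R\ge p_B$, the fraction of color-$c$ nodes with a red grandparent is at most $q_c(\bar\alpha)+o(1)$. The next edge thus points to a red node with probability at most $F_2(\bar\alpha)+o(1)$. Hence $\bar\alpha\le F_2(\bar\alpha)$, and Lemma 4.3 gives $\bar\alpha\le\alpha_2$.

Repeating the argument with $\liminf\alpha_t$ and negative parts gives $\liminf\alpha_t\ge\alpha_2$. The two bounds also show that the grandparent fractions tend to $q_c(\alpha_2)$. Substitution in (5) proves (6). □

So the red nodes always hold less than their proportional share of edges in this range. Recommendations need not lower that share, however. Since $F_2(\alpha)-\alpha=(1-\zeta)(H(\alpha)-\alpha)$, for $\kappa>0$ the difference $\alpha_2-\alpha$ has the sign of $H(\alpha)-\alpha$. Take $r=1/4$ and let $\eta\to1$.

- For $\rho=1/3$, we get $\alpha\to1/5$ and $H(\alpha)\to9/64+21/544<1/5$.
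- For $\rho=1/9$, we get $\alpha\to3/14$ and $H(\alpha)\ge rh_R(q_R(\alpha))\to3/13$.

Both signs occur, so the inequality $\alpha_2<\alpha$ in [14, Lemma 5.4] needs the condition $H(\alpha)<\alpha$.

### 4.3 Degree distribution

Assume (4). From now on the fringe chain has the constant rates (6). Since $\rho\le Z_b\le1$,

$$r_bu_b\ge\eta g(r),\qquad u_{bb}\ge r_bu_b,\qquad w_{bb}\ge r_bw_b,\qquad\kappa\rho\le\gamma_{ac}\le\kappa/\rho.\tag{8}$$

Let $D_a(s)$ be the degree at age $s$ of a root of color $a$. On bounded time intervals the chain's law is continuous in its rates. Lemmas 4.1 and 4.4 therefore show that the degree counts divided by $t$ converge, almost surely and in mean, to

$$M_{2,k}(a)=\zeta r_a\int_0^\infty e^{-s}\,\mathbb P(D_a(s)=k)\,ds.\tag{9}$$

Consider the following two quadratic equations in $(d_R,d_B)$:

$$d_a=\sum_bm_{ab}+z\sum_{b,c}\gamma_{ac}m_{ab}m_{bc},\qquad\text{where }m_{ab}=z(u_{ab}+w_{ab}d_a).\tag{10}$$

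**Theorem 4.5.** *Let $\kappa>0$ satisfy (4). There is a largest $z_*>0$ for which (10) has a nonnegative solution. There are constants $\chi_R,\chi_B>0$ such that*

$$M_{2,k}(a)\sim\chi_a\,k^{-1-z_*}(\log k)^{-3z_*/2}\qquad(k\to\infty).$$

*Thus $\beta_2(R)=\beta_2(B)=1+z_*$, and the top share is $\chi_R/(\chi_R+\chi_B)>0$.*

We compute the mean of $D_a$, control its fluctuations, and then evaluate (9).

**Mean degree.** Place three kinds of permanent particles at each node: one *node particle*, an *edge particle* for each incoming edge, and a *path particle* for each grandchild, labeled with the grandchild's color. At a node of color $b$ they act independently.

- The node particle creates a child of color $c$ at rate $u_{bc}$, and each edge particle does so at rate $w_{bc}$. This adds a node particle at the child, an edge particle at the node, and a path particle labeled $c$ at the node's parent, unless the node is the root.
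- A path particle labeled $c$ adds an edge particle at its node at rate $\gamma_{bc}$.

A particle's *type* $x$ records its kind, its label, and the word of colors from the root down to its node. Let $|x|$ be the depth of that node. This is a multitype branching process. Let $A(x,y)$ be the rate at which type $x$ creates type $y$. The rows of $A$ have finite support and bounded sums. If $*$ denotes the type of the root's edge particles, put

$$G_x(z)=\sum_{n\ge0}A^n(x,*)z^n.$$

This series sums the weights of all sequences of types leading from $x$ to $*$. Call it $d_a$ for the node particle of a root of color $a$, and $E_\omega$ for an edge particle with word $\omega$. Then $m_{ab}=z(u_{ab}+w_{ab}d_a)$ counts the sequences that start at the root's node particle and end by giving the root a child of color $b$.

Suppose $\omega$ ends in $b$. A path particle at $\omega$ labeled $c$ and a node particle at $\omega c$ have, respectively, the series

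$$z\gamma_{bc}E_\omega\qquad\text{and}\qquad z\sum_{c'}m_{cc'}\gamma_{bc'}E_\omega.\tag{11}$$

For the second formula, a sequence must leave the words extending $\omega c$. It can do so only by giving $\omega c$ a child and passing to the resulting path particle at $\omega$. Until then it is a sequence for a root of color $c$.

Let $\omega^-$ be $\omega$ without its last letter, and let it end in $a$. Splitting at the first step gives

$$E_\omega=\mathbf 1_{\{\omega^-\text{ empty}\}}+\sigma_bE_\omega+z^2\sum_cw_{bc}\gamma_{ac}E_{\omega^-},\qquad\sigma_b=zw_b+z^2\sum_{c,c'}w_{bc}m_{cc'}\gamma_{bc'},$$

with the $E_{\omega^-}$ term absent at the root. Therefore

$$E_{a_0\dots a_j}=\tau_{a_0}\prod_{i=1}^jf_{a_{i-1}a_i},\qquad\tau_b=\frac1{1-\sigma_b},\qquad f_{ab}=z^2\tau_b\sum_c\gamma_{ac}w_{bc}.\tag{12}$$

The first step from the root's node particle gives

$$d_a=z\tau_a\sum_bu_{ab}\Big(1+z\sum_cm_{bc}\gamma_{ac}\Big),\tag{13}$$

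which rearranges to (10).

We use the Drmota–Lalley–Woods theorem ([7]; [8, Theorem VII.6]) in the following form. Let $d=z\Phi(z,d)$ be a nonlinear polynomial system with nonnegative coefficients and a strongly connected dependency graph. Suppose all coefficients of index $n\ge1$ of its power series solution are positive. Then the components have a common radius of convergence $z_*\in(0,\infty)$, and

$$[z^n]d_a\sim v_an^{-3/2}z_*^{-n}\qquad\text{with }v_a>0.$$

System (10) meets these hypotheses because all rates are positive. The series converge at $z_*$ and solve (10) there. Conversely, iterating (10) from zero shows that any nonnegative solution at a given $z$ bounds the series at $z$. So $z_*$ is the number described in Theorem 4.5. Put $\lambda=1/z_*$.

For a series $f$ with nonnegative coefficients, define

$$\|f\|=\sup_n(n+1)^{3/2}z_*^n[z^n]f,\qquad\partial f=\lim_nn^{3/2}z_*^n[z^n]f.$$

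**Lemma 4.6.** *The limit $\partial G_x$ exists for every type $x$. There is a constant $C$ such that $G_x(z_*)\le C$ and $\|G_x\|^2\le C\,G_x(z_*)$ for all $x$.*

*Proof.* If $j$ indices sum to $n$, one of them is at least $n/j$. Hence

$$\|f_1\cdots f_j\|\le j^{3/2}\sum_i\|f_i\|\prod_{l\ne i}f_l(z_*).$$

If $\partial f_1$ and $\partial f_2$ are finite, splitting the convolution at $n/2$ gives $\partial(f_1f_2)=f_1(z_*)\partial f_2+f_2(z_*)\partial f_1$. If $\partial f$ is finite and $f(z_*)<1$, dominated convergence in the geometric series then gives $\partial(1-f)^{-1}=(1-f(z_*))^{-2}\partial f$.

By (13), $\tau_b\le d_b/(z_*u_b)<\infty$ at $z_*$, so $\sigma_b(z_*)<1$. By (11) and (12), $G_x$ is a product of at most $|x|+2$ members of a fixed finite family of nonzero series with finite $\partial$. Thus $\partial G_x$ exists, and

$$\|G_x\|\le C(1+|x|)^{5/2}G_x(z_*).$$

It now suffices to prove $G_x(z_*)\le C2^{-|x|}$.

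The Jacobian in $d$ of the right side of (10) is

$$J_{ab}=\mathbf 1_{\{a=b\}}\sigma_a+z^2m_{ab}\sum_c\gamma_{ac}w_{bc}.\tag{14}$$

Differentiating (10) for $0<z<z_*$ gives $d_b'\ge J_{bb}d_b'$, so $J_{bb}\le1$. In the limit $z\uparrow z_*$, this says $m_{bb}f_{bb}\le1$. On the other hand, (8) and the bound on $\tau_b$ give, at $z_*$,

$$f_{bb}\le\frac{\kappa}{\rho u_b}\sum_cm_{bc}\le\frac{\kappa\,m_{bb}}{\rho r_bu_b}\le\theta m_{bb}.$$

Therefore $f_{bb}^2\le\theta<1/4$. The matrices $\gamma$ and $w$ have positive determinants, hence so does $(f_{ab})$. It follows that $f_{RB}f_{BR}\le f_{RR}f_{BB}<1/4$. The transitions $RB$ and $BR$ alternate along any word, so (12) and (11) give the required decay. □

**Fluctuations.** Let $\psi(s)=(1+\lambda s)^{-3/2}e^{\lambda s}$. Note that $\psi(T-s)\psi(s)\le\psi(T)$ for $0\le s\le T$.

**Lemma 4.7.** *As $T\to\infty$, $D_a(T)/\psi(T)$ converges in every $L^p$, $p<\infty$, to a variable $W_a$ with mean $v_a$. For integers $p\ge1$, we have $\|W_a\|_p\le3p\sup_x\partial G_x$, where $x$ ranges over the types with root color $a$.*

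*Proof.* Write $\langle\varphi\rangle_s$ for the sum of a function $\varphi$ of the type over all particles present at time $s$. We claim that

$$0\le\varphi\le1\ \text{ and }\ A\varphi\le\lambda\varphi\quad\Longrightarrow\quad\|\langle\varphi\rangle_s\|_p\le3p\,e^{\lambda s}.\tag{15}$$

Indeed, $X=\langle\varphi\rangle/3$ has jumps in $[0,1]$ and drift at most $\lambda X$. The polynomial $P(X)=X(X+1)\cdots(X+p-1)$ is convex for $X\ge0$. Its drift is therefore at most $\lambda X(P(X+1)-P(X))=p\lambda P(X)$. Domination by a Yule process ensures integrability, so $\mathbb EP(X_s)\le p!\,e^{p\lambda s}$, which proves (15).

The identity $G=\mathbf 1_*+zAG$ gives $AG(z_*)\le\lambda G(z_*)$ and $A\,\partial G=\lambda\,\partial G$. Both functions are bounded by Lemma 4.6, so (15) applies to them after scaling.

One particle of type $x$ contributes on average $\mu_x(s)=\sum_nA^n(x,*)s^n/n!$ to the root's degree within time $s$. This is $e^{\lambda s}$ times the average of $z_*^n[z^n]G_x$ over a Poisson index $n$ of mean $\lambda s$. Poisson concentration gives

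$$\mu_x(s)\le C\|G_x\|\psi(s),\qquad\mu_x(s)/\psi(s)\to\partial G_x.$$

Consider the martingale $Y^T_s=\mathbb E[D_a(T)\mid\mathcal F_s]/\psi(T)$. For $s\le T$ it equals $\langle\mu(T-s)\rangle_s/\psi(T)$. It has finite variation and jumps only at births, each of which adds at most three particles. A particle of type $x$ born at time $s$ contributes $\mathbf 1_{\{s\le T\}}\mu_x(T-s)/\psi(T)$ to a jump.

This contribution converges as $T\to\infty$. By Lemma 4.6, its square is at most $CG_x(z_*)\psi(s)^{-2}$. The sum of these bounds over all particles is at most

$$C\sum_{j\ge0}(1+j)^3e^{-2\lambda j}\langle G(z_*)\rangle_{j+1},$$

which lies in every $L^p$ by (15). By dominated convergence, the quadratic variation of $Y^T-Y^{T'}$ tends to zero in every $L^p$ as $T,T'\to\infty$. Also $Y_0^T\to v_a$. The Burkholder–Davis–Gundy inequality shows that $D_a(T)/\psi(T)$ is Cauchy in every $L^p$.

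Its limit satisfies $\mathbb E[W_a\mid\mathcal F_s]=e^{-\lambda s}\langle\partial G\rangle_s$. Applying (15) and letting $s\to\infty$ gives the norm bound. □

*Proof of Theorem 4.5.* Let $I(s)$ be the rate at which $D_a$ jumps. It is nondecreasing and at least $u_a+w_aD_a(s)$. If $T_k$ is the time of the jump from $k$ to $k+1$, the compensation formula gives

$$\int_0^\infty e^{-s}\,\mathbb P(D_a(s)=k)\,ds=\mathbb E\big[e^{-T_k}/I(T_k-)\big].\tag{16}$$

For $k>1$, define $t_k$ by $\psi(t_k)=k$. Then $e^{\lambda t_k}\sim k(\log k)^{3/2}$. For each fixed $s$, Lemma 4.7 gives $D_a(t_k+s)/k\to e^{\lambda s}W_a$ in probability. Hence $e^{t_k-T_k}\to W_a^{z_*}$ in probability. Markov's inequality gives $\mathbb P(t_k-T_k\ge s)\le C_p\psi(s)^{-p}$ for all $s\ge0$ and $p\ge1$. So $e^{t_k-T_k}$ is uniformly integrable.

The martingale $D_a(s)-\int_0^sI$ has variance $\mathbb ED_a(s)=o(\psi(s)^2)$. Thus $\psi(s)^{-1}\int_0^sI\to W_a$ in probability. Bounding $I(s)$ by its averages over short intervals to the left and right of $s$ gives $I(s)/\psi(s)\to\lambda W_a$ in probability.

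By monotonicity, $I(t_k+s)/k\to\lambda e^{\lambda s}W_a$ locally uniformly in $s$, in probability. So $I(T_k-)/k\to\lambda$ in probability on $\{W_a>0\}$, while $k/I(T_k-)\le1/w_a$ always. Therefore (16) is asymptotic to $z_*\mathbb E[W_a^{z_*}]\,e^{-t_k}/k$. By (9), the theorem holds with

$$\chi_a=\zeta r_az_*\,\mathbb E[W_a^{z_*}],\tag{17}$$

which is positive because $\mathbb EW_a>0$. □

### 4.4 Comparison with organic growth

For $\zeta=1$, write $C^a$ for $w_a$, so that

$$C^R=(1-\eta)\frac{g(\alpha)}\alpha,\qquad C^B=(1-\eta)\frac{1-g(\alpha)}{1-\alpha}.$$

Then $D_a$ is a birth process with rate $u_a+C^aD_a$, and (9) gives

$$\frac{M_k(a)}{M_{k-1}(a)}=\frac{u_a+(k-1)C^a}{1+u_a+kC^a}.$$

This recovers the organic exponents $\beta(a)=1+1/C^a$ of [14, Theorem 5.2].

**Theorem 4.8.** *Let $\kappa>0$ satisfy (4), and write $\beta_2=1+z_*$. Then*

$$\beta(R)>1+\frac1{1-\eta}>\beta(B)>\beta_2(B)=\beta_2(R)=\beta_2.$$

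*Put $K=w_{BB}\sum_c\gamma_{Bc}w_{Bc}$. As $\kappa\to0$ with $r,\eta,\rho$ fixed, $K/\kappa$ tends to a positive limit, and*

$$\beta(B)-\beta_2\sim\frac{2\sqrt{u_BK}}{(C^B)^3},\qquad\frac{\chi_R}{\chi_R+\chi_B}=\Theta\big(\kappa^{\beta(B)-1}\big).$$

*Proof.* **Order of the exponents.** Since $\alpha<r$, we have $g(\alpha)<g(r)$, so $\alpha=F(\alpha)>g(\alpha)$. Thus $C^R<1-\eta<C^B$. It remains to show $\lambda>C^B$.

Put $U=\eta(1-g(r))=(1-r)u_B$. The fixed point equations give

$$(1-\alpha)(1-C^B)=U,\qquad0<(1-\alpha_2)(1-w_B)\le\zeta(U+\kappa).$$

The first identity is the organic invariant of [14, Lemma 5.7], and it shows $C^B<1$. Also $(1-\alpha_2)w_B=\zeta(1-\eta)(1-g(\alpha_2))$. We claim that

$$C^B-w_B\le2\kappa w_B.\tag{18}$$

If $\alpha_2\le\alpha$, these relations give

$$\frac{w_B}{1-w_B}\ge\frac{C^B}{1-C^B}\cdot\frac U{U+\kappa}.$$

This rearranges to $C^B-w_B\le\kappa w_B/(1-\alpha)$, which implies (18).

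If $\alpha_2>\alpha$, consider $(1-g(x))/(1-x)=r\rho/Z_R(x)+(1-r)/Z_B(x)$. It is convex, equals 1 at zero and exceeds 1 at $\alpha$, so it increases beyond $\alpha$. Then $w_B\ge\zeta C^B$, which again implies (18).

At $z_*$, the blue equation in (10) gives $d_B\ge z_*u_B+z_*w_Bd_B+z_*^3Kd_B^2$. Therefore

$$\lambda-w_B\ge u_B/d_B+z_*^2Kd_B\ge2\sqrt{u_BK}/\lambda.\tag{19}$$

By (8) and (4), $u_BK\ge\kappa\rho Uw_B^2>4\kappa^2w_B^2$. If $\lambda\le C^B<1$, then (19) gives $C^B-w_B>4\kappa w_B$, contradicting (18).

**Size of the gap.** Let $\kappa\to0$. Since $F_2-F=O(\kappa)$ uniformly and the unique fixed point of $F$ has $F'(\alpha)<1$, we get $\alpha_2=\alpha+O(\kappa)$. Hence $w_a=C^a+O(\kappa)$, and $K/\kappa$ has a positive limit.

Fix $\varepsilon>0$ and a constant $M$ with $u_R+C^RM<C^BM$. Evaluate the right side of (10) at

$$1/z=w_B+(2+\varepsilon)\sqrt{u_BK}/w_B,\qquad d_R=M,\qquad d_B=z^{-1}\sqrt{u_B/K}.$$

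The red component is $z(u_R+w_RM)+O(\sqrt\kappa)$, which is below $M$ for small $\kappa$. The blue component is $zw_Bd_B+2zu_B+O(\sqrt\kappa)$. This is below $d_B$ for small $\kappa$, because $(1-zw_B)d_B=(2+\varepsilon)u_B/w_B$.

Iteration from zero therefore stays bounded, so $z\le z_*$. Together with (19), this gives

$$\lambda=C^B+(2+o(1))\sqrt{u_BK}/C^B.$$

Taking reciprocals proves the formula for $\beta(B)-\beta_2$.

**Top share.** Evaluate all series at $z_*$, with implied constants now independent of $\kappa$. By (19), $d_B=O(\kappa^{-1/2})$. If $d_R(z)=M$ for some $z\le z_*\le1/w_B$, the red equation would give $M\le(u_R+w_RM)/w_B+O(\sqrt\kappa)$, which fails for small $\kappa$. By continuity, $d_R<M$. Then (13) and (12) give

$$\tau_R=O(1),\qquad\tau_B=O(\kappa^{-1/2}),\qquad f_{ab}=O(\sqrt\kappa).$$

Applying $\partial$ to (10) gives $v_R=J_{RR}v_R+J_{RB}v_B$. By (14), $J_{RR}\to C^R/C^B<1$ and $J_{RB}=\Theta(\kappa)$. Thus $v_R=\Theta(\kappa v_B)$, and consequently $\partial m_{ab}=O(v_B)$ and $\partial\sigma_b=O(\kappa v_B)$.

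For $\omega=a_0\dots a_j$ with $a_0=a$, formula (12) gives $E_\omega\le\tau_a(C\sqrt\kappa)^j$ and

$$\partial E_\omega=E_\omega\sum_{i=0}^j\tau_{a_i}\partial\sigma_{a_i}\le C\kappa v_B\,\tau_a(C\sqrt\kappa)^j\big(\tau_a+j\kappa^{-1/2}\big).$$

Since $\tau_a\ge1$, this is $O(\kappa v_B\tau_a^2)$ uniformly in $j$, which is $O(v_a)$ for either color. The same bound holds for both series in (11) by the product rule. For the root's node particle, $\partial d_a=v_a$.

Since $z_*\to1/C^B\in(1,\infty)$, Lemma 4.7 yields $v_a\le\|W_a\|_{z_*}\le Cv_a$. By (17), $\chi_R/\chi_B=\Theta(\kappa^{z_*})$. Finally, $z_*=\beta(B)-1+O(\sqrt\kappa)$ and $\sqrt\kappa\log\kappa\to0$. □

## 5 EXTENSIONS

The comparison of the two tails needs only positive, bounded rates. It therefore holds under other readings of the model.

**Proposition 5.1.** *Theorem 4.2 remains true under any combination of the following changes, with $t$ counting steps.*

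1. *The acceptance probabilities $\rho_{ab}\in(0,1]$ are arbitrary, which includes differentiated homophily.*
2. *Walks follow $\ell$ organic edges, for a fixed $\ell\ge2$.*
3. *A recommendation step makes one proposal, from a uniformly chosen node, and discards it if it is rejected. Proposals that duplicate an edge may also be discarded.*

*Proof.* In each case, fringes evolve by additions whose rates eventually lie in a fixed interval $[\delta,\Delta]\subset(0,\infty)$. Whether an edge would be a duplicate is determined by the fringe. So the proof of Lemma 4.1 applies unchanged. The proof of Theorem 4.2 uses only the first recommended edge sent by each node, so it too applies when $\ell=2$.

For larger $\ell$, require the first $\ell-1$ events to build a path down from the root that ends in a blue node. On this event, that node's birth time has density bounded below on $[x+1/2,x+1]$. Its children have depth $\ell$ and send their recommended edges to the root. The rest of the argument is the same, with this interval in place of $[x,x+1]$. □

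## 6 CONCLUSIONS

In this model, recommendations pass a hub's growth on to the node it follows, whatever that node's color. When they are sparse, they make the majority's tail heavier, as [14] predicted, and they give the minority the same exponent. The minority's share at the top is zero under organic growth and positive with sparse recommendations, although it is small when they are rare.

These are statements about limiting degree distributions, and they do not contradict the disparities measured on finite networks in [14]. We have not determined the exponent outside the sparse range (4). Degree thresholds that grow with the network, and walks that reuse recommended edges, are also left open.
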